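# When to Expect the Optimum: Approximation Schemes and Hardness for Multiplicative Affinity Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-model motion segmentation can fuse affinity matrices by writing each as a shared mask times its own magnitudes, with a penalty that pushes the mask toward $k$ blocks. This model is nonconvex, and its solver is only known to reach a critical point. We ask when the global optimum can be approached in polynomial time. Fix $k$, and suppose that the cap on the mask and the strength of every linked pair exceed explicit thresholds. We show that the model then has a polynomial-time approximation scheme. The scheme becomes *fully* polynomial when the box constraints are loose, meaning that the unpenalized optimum is at most a constant times a graph energy with exponent $4/3$. As a consequence, the sharp $\ell_{4/3}\to\ell_2$ Sobolev constant of any connected weighted graph has a fully polynomial approximation scheme. The threshold on pair strength cannot be dropped: without it, there is no approximation scheme for $k=3$ unless P = NP. The exponents in our running times are very large.

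## Introduction

Motion segmentation groups the trajectories of tracked points by the object that carries them. No single geometric model suits every scene, so recent methods fuse the affinities of several (Xu, Cheong, and Li 2018). Jiang et al. (2021) do so by combining a multiplicative decomposition (Yang et al. 2019) with the block-diagonal regularizer of Lu et al. (2019). Under an eigengap condition, they prove that alternating minimization converges to a critical point. This gives no comparison with the optimum.

The relevant work on global guarantees follows two directions. **(a)** For sparsest cut, $(1+\varepsilon)$-approximations are known when the graph has a favorable spectrum (Guruswami and Sinop 2013) or when small sets expand much better than the optimum (Arora, Ge, and Sinop 2013). Their running times grow exponentially with a rank or set-size parameter. **(b)** For general matrices, the $2\to4$ norm is NP-hard to compute to inverse-polynomial precision (Barak et al. 2012). By duality, so is the $4/3\to2$ norm.

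At first sight the fusion model belongs with (b). Hadamard factorizations with ridge penalties are known to produce fractional powers (Hoff 2017). Here the result is essentially a graph energy with exponent $4/3$, minimized under an $\ell_2$ normalization. Energies with exponents below two are usually minimized by local methods (Bühler and Hein 2009).

In this paper we show that this mismatch of exponents makes the problem tractable. Our contributions are the following.

- For fixed $k$, under the thresholds (A) and the looseness condition (B) below, we reach $1+\varepsilon$ times the optimum in time polynomial in the input size and $1/\varepsilon$. Under (A) alone, the time is polynomial for each fixed $\varepsilon$.
- For fixed $k$, we obtain a fully polynomial scheme for minimizing the $4/3$-energy over orthonormal $k$-frames on an arbitrary weighted graph. We know of no earlier such scheme, even for $k=2$.
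- Without (A), we prove that the model has no approximation scheme for $k=3$ unless P = NP, even when (B) holds.

Several tools are borrowed. Dyadic slicing follows Bakry et al. (1995), and our averaging kernels satisfy pseudo-Poincaré inequalities in the sense of Coulhon and Saloff-Coste (1993). The metric duality is related to Kelner et al. (2011) and to the flows of Arora, Ge, and Sinop (2013). We also use the spreading of spectral embeddings (Lee, Oveis Gharan, and Trevisan 2014) and Maurey's sampling argument (Pisier 1981). Bounding a search by the dimension of the near-optimal set is familiar from Munos (2011).

## Methodology

We first recall the model and eliminate its variables. We then describe its near-optimal solutions. All proofs are in the supplementary materials.

### The Fusion Model

The affinities $A^{(1)},\dots,A^{(V)}$ are symmetric, nonnegative, rational $N\times N$ matrices with zero diagonal. Let $2\le k\le N$, $\alpha_1,\alpha_2>0$ and $G_{\min}\ge0$. The model of Jiang et al. (2021) is

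$$\min_{S,G^{(v)}}\ \frac12\sum_v\|A^{(v)}-S\odot G^{(v)}\|^2+\frac{\alpha_1}{2}\sum_v\|G^{(v)}\|^2+\alpha_2\|S\|_{[k]}.\tag{1}$$

Here $\|\cdot\|$ is the Frobenius norm, and $\|S\|_{[k]}$ is the sum of the $k$ smallest Laplacian eigenvalues of $S$. The mask $S$ is symmetric with entries in $[0,S_{\max}]$. The off-diagonal entries of $G^{(v)}$ are at least $G_{\min}$, and all diagonals vanish. The hyperparameters are rational and part of the input.

For an unordered pair $e$, put

$$w_e=\sum_v(A_e^{(v)})^2,\qquad h_e(s)=\sum_v\min_{g\ge G_{\min}}\big[(A_e^{(v)}-sg)^2+\alpha_1g^2\big].$$

Eliminating the magnitudes leaves $J(S)=\sum_eh_e(S_e)+\alpha_2\|S\|_{[k]}$. Let $J^*$ be its minimum. Let $J_0=\sum_e\min_{[0,S_{\max}]}h_e$ be the optimum without the penalty.

A *frame* is an $N\times k$ matrix with orthonormal columns. Write $\nabla_eX$ for the difference of the two rows of $X$ indexed by $e$, and $|\cdot|$ for Euclidean length. Frames satisfy $|\nabla_eF|^2\le2$. By Fan (1949), $\|S\|_{[k]}$ is the minimum of $\sum_eS_e|\nabla_eF|^2$ over frames.

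### From Masks to a 4/3-Energy

Let $\mathcal E=\{e:w_e>0\}$. If this graph has at least $k$ components, minimizing each $h_e$ separately solves Eq. (1). We therefore assume that it has fewer.

Put $b_e=\alpha_1w_e$ and $c_e=3(\alpha_2^2b_e/4)^{1/3}$. These are chosen so that

$$\inf_{R>0}\big(b_eR^2+\alpha_2x^2/R\big)=c_ex^{4/3}\qquad(x\ge0).\tag{2}$$

For any vector or matrix $X$ with $N$ rows, define

$$E(X)=\sum_ec_e|\nabla_eX|^{4/3},\qquad \mu=\min_{F\text{ frame}}E(F).$$

We use two conditions.

**(A)** $S_{\max}\ge2\sqrt{\alpha_1}$, and $w_e\ge13\alpha_2\sqrt{\alpha_1}+28V\alpha_1G_{\min}^2$ for every $e\in\mathcal E$.

**(B)** $J_0\le\kappa\mu$ for a given constant $\kappa$.

On the tuning grid of Jiang et al., the cap satisfies (A), and the threshold on $w_e$ ranges from about $1.3\times10^{-4}$ to $0.065$. We have not tested it on their affinities.

Condition (B) holds with $\kappa=1$ if $G_{\min}=0$ and $S_{\max}$ is large enough, because then $J_0\le\sum_eb_e/S_{\max}^2$. If the hyperparameters stay fixed while $N$ grows, $J_0$ may dominate the objective. Then (B) fails, and any relative guarantee says little.

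We parametrize the mask on $\mathcal E$ by $R_e=1/S_e\in\Omega=[1/S_{\max},\,1/(2\sqrt{\alpha_1})]$ and set

$$\Psi(X,R)=\sum_{e\notin\mathcal E}h_e(0)+\sum_{e\in\mathcal E}\Big[h_e(1/R_e)+\frac{\alpha_2|\nabla_eX|^2}{R_e}\Big],\qquad\Phi(X)=\min_{R\in\Omega^{\mathcal E}}\Psi(X,R).$$

**Lemma 1 (Reduction to frames).** *Assume (A), and let $F$ be a frame.*

1. *On $\Omega$, the function $h_e(1/R)-b_eR^2/8$ is convex and $h_e(1/R)\ge\frac45b_eR^2$. In particular, $\Psi$ and $\Phi$ are convex.*
2. *$\Phi(F)$ is the minimum of $\sum_e[h_e(S_e)+\alpha_2S_e|\nabla_eF|^2]$ over all feasible masks. Hence $J^*=\min_F\Phi(F)$, and the minimizing mask satisfies $J(S)\le\Phi(F)$.*
3. *$\frac45E(F)\le\Phi(F)\le J_0+E(F)$.*
4. *The minimizing $R$ satisfies $\alpha_2|\nabla_eF|^2\le8b_eR_e^3$.*

Thus (A) and (B) give $J^*\le(1+\kappa)\mu$, and only the orthogonality constraint remains nonconvex.

### Structure of Near-Optimal Frames

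Define

$$\mathcal U_K=\{f\in\mathbb R^N:\|f\|\le1,\ E(f)\le K\mu\},\qquad\mathcal N(r)=\{F\text{ frame}:\Phi(F)\le(1+r^2)J^*\}.$$

Below, $L$ denotes the bit length of the input.

**Theorem 1 (A computable net).** *For fixed $k,K,\varepsilon$ there is a constant $C$ with the following property. In time $N^C\operatorname{poly}(L)$ one can compute at most $N^C$ matrices such that every $N\times k$ matrix with columns in $\mathcal U_K$ is within $\varepsilon$ of one of them.*

The exponent here depends on $\varepsilon$. The next theorem lets us reuse one net of constant accuracy at every resolution.

**Theorem 2 (Bounded dimension of near-optimal frames).** *Assume (A) and (B), and let $0<r\le1$.*

1. *If $F,F'\in\mathcal N(r)$ and $\|F-F'\|\le r$, then the columns of $(F-F')/r$ lie in $\mathcal U_K$ for $K=645(1+\kappa)$.*
2. *A subset of $\mathcal N(r)$ with pairwise distances at least $r/2$ has at most $(N/r)^C$ elements, where $C=C(k,\kappa)$.*

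## Optimization

### Fix a Center, Update the Frame

Given a matrix $Y$ and a radius $0<\gamma<1$, the procedure $\mathrm{Local}(Y,\gamma)$ solves the convex program

$$\min_X\Phi(X)\quad\text{s.t.}\quad\|X-Y\|\le\gamma,\quad X^\top Y+Y^\top X-Y^\top Y\succeq(1-\gamma^2)I.\tag{3}$$

If the program is feasible, it returns the frame $X(X^\top X)^{-1/2}$.

### Refinement

**Algorithm 1: Global fusion by refinement**

1. Compute the net $\mathcal Z$ of Theorem 1 with $K=645(1+\kappa)$ and accuracy $1/64$. Set $\mathcal Y=\{0\}$ and $r=1$.
2. Run $\mathrm{Local}(Y+2rZ,\,r/16)$ for all $Y\in\mathcal Y$ and $Z\in\mathcal Z$.
3. Keep the outputs whose value of $\Phi$ is at most $1+r^2/4$ times the smallest value found in step 2.
4. Replace $\mathcal Y$ by a maximal $r/2$-separated subset of the kept frames.
5. If $r^2\le\varepsilon$, return any frame of $\mathcal Y$ with its minimizing mask. Otherwise halve $r$ and go to step 2.

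### Convergence Analysis

**Theorem 3 (Fully polynomial scheme).** *Fix $k$ and $\kappa$, and let $0<\varepsilon<1$. Under (A) and (B), Algorithm 1 returns a frame and a feasible mask with $J(S)\le\Phi(F)\le(1+\varepsilon)J^*$. It runs in time $(N/\varepsilon)^{C}\operatorname{poly}(L)$, where $C=C(k,\kappa)$.*

**Theorem 4 (Arbitrary box constraints under (A)).** *Fix $k$ and $\varepsilon>0$. Under (A) alone, a feasible mask with $J(S)\le(1+\varepsilon)J^*$ can be found in polynomial time.*

**Corollary 1 (Sobolev constants).** *Fix $k$. For arbitrary nonnegative rational weights $c_e$, a frame with $E(F)\le(1+\varepsilon)\mu$ can be found in time polynomial in $L$ and $1/\varepsilon$. In particular, on a connected graph there is a fully polynomial approximation scheme for the best constant $C_*$ in*

$$\|f-\bar f\|_2\le C_*\Big(\sum_ec_e|\nabla_ef|^{4/3}\Big)^{3/4},$$

*where $\bar f$ is the mean of $f$.*

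## Hardness

Suppose the penalty is replaced by the constraint $\|S\|_{[k]}=0$. The model then becomes minimum $k$-cut with weights $h_e(0)-\min h_e$, which is polynomial for fixed $k$ (Goldschmidt and Hochbaum 1994). With faint pairs, the soft penalty is harder than the constraint it relaxes.

**Theorem 5 (Faint pairs).** *There is $\varepsilon_0>0$ such that approximating $J^*$ within $1+\varepsilon_0$ is NP-hard for $k=3$, $V=1$, $\alpha_1=\alpha_2=1$ and $G_{\min}=0$, with $S_{\max}$ part of the input. This holds even when $J_0\le\mu$.*

## Conclusion

For a fixed number of motions, and under (A) and (B), the multiplicative fusion model has a fully polynomial approximation scheme. The reason is that its near-optimal frames form polynomially many pieces of bounded dimension. Condition (A) cannot be dropped unless P = NP. We do not know whether full polynomiality needs (B). Our guarantees concern the objective rather than segmentation error, and the exponents are far too large for practical use.

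## Supplementary Materials

### Preliminaries

Let $c_{\min}=\min_{e\in\mathcal E}c_e$. Then

$$\mu\ge c_{\min}/N^2.\tag{4}$$

Indeed, there are fewer than $k$ components, so the span of any frame $F$ contains a unit vector $f$ with mean zero on each component. Some entry of $f$ has modulus at least $N^{-1/2}$, and $f$ changes sign on that component. Hence some edge has $|\nabla_ef|\ge N^{-3/2}$, and $E(F)\ge E(f)\ge c_{\min}N^{-2}$.

We solve convex programs by the ellipsoid method, which reaches additive error $\xi$ in time polynomial in the input size and $\log(1/\xi)$ (Grötschel, Lovász, and Schrijver 1988). By Eq. (4), polynomially many bits give the relative accuracies we need. We write the steps of Algorithm 1 exactly, since its analysis has slack of order $r$ in distances and $r^2$ in relative values.

### Proof of Lemma 1

Drop the index $e$, and write $\alpha=\alpha_1$, $\beta=\sqrt\alpha$, $G=G_{\min}$ and $a_v=A_e^{(v)}$. Completing the square gives

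$$h(s)=\frac b{s^2+\alpha}+\sum_vu_v(s)_+^2,\qquad u_v(s)=G\sqrt{s^2+\alpha}-\frac{a_vs}{\sqrt{s^2+\alpha}}.$$

**Part 1.** Let $s=1/R\ge2\beta$. The lower bound follows from $\alpha\le s^2/4$. Each view contributes a $C^1$ function of $R$ with finitely many smooth pieces, of two kinds.

- Where $u_v\le0$, it equals $a_v^2\alpha R^2/(1+\alpha R^2)$. Its second derivative is $2a_v^2\alpha(1-3\alpha R^2)/(1+\alpha R^2)^3\ge\alpha a_v^2/4$.
- Where $u_v>0$, it equals $(a_v-G/R)^2+\alpha G^2$. Here $a_v<G(s+\alpha/s)\le\frac54Gs$, so its second derivative is $2Gs^3(3Gs-2a_v)\ge\alpha a_v^2/4$.

Summing over views gives the first claim. Since $|x|^2/R$ is jointly convex, $\Psi$ and its partial minimum $\Phi$ are convex.

**Part 2.** Off $\mathcal E$, the function $h$ is nondecreasing, so $s=0$ is optimal. On $\mathcal E$, let $0\le s\le s_0=2\beta$. Then

$$\frac b{s^2+\alpha}-\frac b{s_0^2+\alpha}=\frac{w(s_0-s)(s_0+s)}{5(s^2+\alpha)}\ge\frac{4w}{25\beta}(s_0-s).$$

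Moreover, $u_v(s_0)\le\sqrt5\beta G$ and $u_v(s_0)-u_v(s)\le G(s_0-s)$. By (A),

$$h(s)-h(s_0)\ge\Big(\frac{4w}{25\beta}-2\sqrt5V\beta G^2\Big)(s_0-s)\ge2\alpha_2(s_0-s).$$

Since $|\nabla_eF|^2\le2$, raising $s$ to $s_0$ does not increase the cost.

**Part 3.** The lower bound follows from part 1 and Eq. (2). For the upper bound we first show that

$$h(s)\le h(s')+b/s^2\qquad(0<s\le s').\tag{5}$$

In each view, let $g'$ be optimal at $s'$. If $sg'\le a_v$, use $g=a_v/s\ge g'$, which costs $\alpha a_v^2/s^2$. Otherwise keep $g'$, whose residual only shrinks. This proves Eq. (5).

Now let $\hat s$ minimize $h$ on $[0,S_{\max}]$. Let $s^\circ$ minimize $b/s^2+\alpha_2s|\nabla_eF|^2$, with $s^\circ=\infty$ if $\nabla_eF=0$. By Eqs. (2) and (5), the choice $\min(\hat s,s^\circ)$ costs at most $h(\hat s)+c_e|\nabla_eF|^{4/3}$. Sum over pairs and use part 2.

**Part 4.** By part 2, the optimal $s=1/R$ is no worse than $s/2$. Eq. (5) then gives $\alpha_2|\nabla_eF|^2s/2\le4b/s^2$. ∎

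### Two Auxiliary Lemmas

Call $f\in\mathbb R^N$ *cheap* if $kE(f)<\mu\|f\|^{4/3}$. No $k$ cheap vectors have pairwise disjoint supports. Otherwise, after normalization they would form a frame with $E(F)<\mu$, because $|x|^{4/3}\le\sum_i|x_i|^{4/3}$.

For a pseudometric $d$ on the points, put $W(d)=\sum_ec_ed(e)^{4/3}$. For real $0<t\le N$, let $\rho_t(x)$ be the least radius of a closed ball about $x$ that contains at least $t$ points.

**Lemma 2 (Radii).** *There is a set $Z$ of at most $2kt$ points such that*

$$\sum_{x\notin Z}\rho_t(x)^{4/3}\le2^{21}k\,t^{1/3}\,W(d)/\mu.$$

*Proof.* If $t\le1$, then $\rho_t=0$ and we take $Z=\emptyset$. Let $M=2^{15}$, and assume inductively that the claim holds at $t/M$ with a set $Z'$.

The function $\rho=\rho_t$ is 1-Lipschitz, and the open ball $U(x)=\{y:d(x,y)<\rho(x)\}$ has fewer than $t$ points. Consider the 1-Lipschitz tents

$$\varphi_y(x)=\big(\rho(y)/4-d(x,y)\big)_+.$$

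They have three properties.

- The support of $\varphi_y$ lies in $U(y)$.
- If $\varphi_y(x)>0$, then $4d(x,y)<\rho(x)+d(x,y)$, so $y\in U(x)$. Each point therefore lies in fewer than $t$ supports, and $\sum_yE(\varphi_y)\le2tW(d)$.
- If the supports of $\varphi_y$ and $\varphi_z$ meet, then $4d(y,z)<2\rho(z)+d(y,z)$, so $y\in U(z)$.

A maximal family of cheap tents with disjoint supports has fewer than $k$ members. By the third property, at most $kt$ points $y$ have a cheap tent. Add them to $Z'$ to obtain $Z$. Then $|Z|\le2kt/M+kt\le2kt$.

Let $y\notin Z$ satisfy $\rho(y)>8\rho_{t/M}(y)$. Its tent is at least $\rho(y)/8$ on at least $t/M$ points. By Hölder's inequality, and because the tent is not cheap,

$$\frac t{16M}\rho(y)^{4/3}\le\sum_x\varphi_y(x)^{4/3}\le t^{1/3}\|\varphi_y\|^{4/3}\le\frac{kt^{1/3}E(\varphi_y)}\mu.$$

Such points contribute at most $2^{20}kt^{1/3}W(d)/\mu$ in total. By induction, the remaining points outside $Z$ contribute at most $16\cdot2^{21}k(t/M)^{1/3}W(d)/\mu$, which is the same amount. ∎

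**Lemma 3 (Slices).** *Let $f\in\mathcal U_K$ be nonnegative, and let $\delta>0$. Then $f$ is a sum of at most $\delta^{-2}$ large slices and a remainder of squared norm at most $4k\delta^2+10kK\delta^{2/3}$. Each large slice $g$ lies in $\mathcal U_{5K}$, and has a height $\theta$ and a support $T$ such that*

$$0\le g\le\theta,\qquad f>\theta/2\text{ on }T,\qquad\delta^2<|T|\theta^2\le4.$$

*Proof.* For $j\in\mathbb Z$, let $\psi_j$ vanish outside $(2^{j-1},2^{j+1})$, equal $2^j$ at $2^j$, and be linear in between. On $[0,\infty)$ we have $\sum_j\psi_j(x)=x$, and $\sum_j|\psi_j'|\le3$ almost everywhere. The slices $f_j=\psi_j\circ f$ therefore satisfy

$$\sum_jf_j=f,\qquad\sum_j\|f_j\|^2\le1,\qquad\sum_jE(f_j)\le3^{4/3}K\mu\le5K\mu.$$

Call $f_j$ large if $\|f_j\|>\delta$. With $\theta=2^j$, the stated properties of large slices follow.

Slices whose indices have equal parity have disjoint supports, so at most $2k$ slices are cheap. A slice that is neither large nor cheap has $\|f_j\|^2\le\delta^{2/3}kE(f_j)/\mu$. Each point lies in at most two supports, so the remainder has squared norm at most $2(2k\delta^2+5kK\delta^{2/3})$. ∎

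### Proof of Theorem 1

**Averaging kernels.** Let $\tau=c_{\min}/N^4$. For every pair, choose a rational $c_e'\in[c_e+\tau,\,2(c_e+\tau)]$. Let $\mathcal D$ be the set of matrices $(d(x,y)^{4/3})_{x,y}$, where $d$ is a pseudometric with $\sum_ec_e'd(e)^{4/3}\le1$. This set is compact, and it is convex by Minkowski's inequality. It is described by $O(N^3)$ explicit convex constraints.

For a power of two $1\le t\le N$, let $\mathcal P_t$ be the polytope of $N\times N$ matrices with entries in $[0,1/t]$, row sums at most one, and total sum at least $N-2kt$.

Given $D\in\mathcal D$, take $Z$ from Lemma 2. For $x\notin Z$, make row $x$ uniform on the closed ball of radius $\rho_t(x)$ about $x$. Make the other rows zero. This gives $P\in\mathcal P_t$ with $\langle P,D\rangle\le2^{21}kt^{1/3}/\mu$.

By the minimax theorem, one $P$ satisfies this bound for all $D\in\mathcal D$. We compute such a matrix $P^{(t)}$, with twice the bound, by minimizing the convex function $\max_{D\in\mathcal D}\langle P,D\rangle$ over $\mathcal P_t$. Additive error $1/\sum_ec_e$ suffices, since $\mu\le2\sum_ec_e$.

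If $\|g\|\le1$, Eq. (4) gives $\sum_ec'_e|\nabla_eg|^{4/3}\le2E(g)+2\mu$. Rescaling the pseudometric $|g_x-g_y|$ therefore yields

$$\sum_{x,y}P^{(t)}_{xy}|g_x-g_y|^{4/3}\le C_1t^{1/3}\qquad(g\in\mathcal U_{5K}),\tag{6}$$

where $C_1=2^{22}k(10K+2)$. Our dictionary consists of the standard basis vectors and the columns of all the $P^{(t)}$. It has $O(N\log N)$ elements, each of norm at most $\sqrt N$.

**One slice.** Let $g,\theta,T$ be a large slice from Lemma 3, and fix $0<\eta\le\delta^2$. If $\eta<\theta^2$, then $|T|<4/\eta$, so $g$ is a combination of fewer than $4/\eta$ basis vectors.

Otherwise, let $t$ be the largest power of two not exceeding $\eta/\theta^2$. Then $1\le t\le N$ and $|T|/t\le8/\eta$. With $P=P^{(t)}$, Eq. (6) gives

$$\Delta:=\sum_{x,y}P_{xy}(g_x-g_y)^2\le\theta^{2/3}C_1t^{1/3}\le C_1\eta^{1/3}.$$

Let $\pi_x$ denote the row sums of $P$. Then

$$g_x-(Pg)_x=(1-\pi_x)g_x+\sum_yP_{xy}(g_x-g_y).$$

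Using $\sum_x(1-\pi_x)\le2kt$ and Cauchy–Schwarz, we get $\|g-Pg\|\le\sqrt{2k\eta}+\sqrt\Delta$.

Now draw $y$ uniformly from $T$, and put $\zeta=|T|g_yP_{\cdot y}$. Then $\mathbb E\zeta=Pg$ and

$$\mathbb E\|\zeta\|^2\le\frac{|T|}t\sum_{x,y}P_{xy}g_y^2\le\frac{16(1+\Delta)}\eta.$$

Hence some average of $m$ draws is within $\sqrt{16(1+\Delta)/(m\eta)}$ of $Pg$.

**The net.** Apply Lemma 3 to the positive and negative parts of $f\in\mathcal U_K$. Choose $\delta$ small, then $\eta$ small, then $m$ large, all depending only on $k,K,\varepsilon$. Then $f$ is within $\varepsilon/(2\sqrt k)$ of a combination of boundedly many dictionary elements, with coefficients in $[-N,N]$.

Rounding the coefficients to a grid of spacing a small constant times $N^{-1/2}$ at most doubles this error bound. Enumerate all such combinations, and then all $k$-tuples of them. ∎

### Proof of Theorem 2

For $R\in\mathbb R^{\mathcal E}$, put $B(R)=\sum_eb_eR_e^2$. For positive $R$, put $Q_R(X)=\alpha_2\sum_e|\nabla_eX|^2/R_e$. By Eq. (2),

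$$E(X)\le B(R)+Q_R(X).\tag{7}$$

**Lemma 4 (Few small eigenvalues).** *For every $K$ there is $D=D(k,K)$ such that, whenever $R>0$ and $B(R)\le K\mu$, the quadratic form $Q_R$ on $\mathbb R^N$ has at most $D$ eigenvalues not exceeding $K\mu$.*

*Proof.* Suppose there are $n$ such eigenvalues. Let $X$ have the corresponding orthonormal eigenvectors, divided by $\sqrt n$, as its columns. Eq. (7) gives $E(X)\le2K\mu$.

Put $d(x,y)=|X_x-X_y|$ and $f(x)=|X_x|$, where $X_x$ is row $x$. Then $W(d)=E(X)$, $\|f\|=1$ and $f\in\mathcal U_{2K}$. Choose $\delta=\delta(k,K)$ so that the remainder in Lemma 3 has norm below one. There is then a large slice, so $f>\theta/2$ on a set $T$ with $|T|\theta^2>\delta^2$.

Fix $x\in T$, and let $u=X_x/|X_x|$. Every $y$ with $d(x,y)\le\theta/4$ has $\langle X_y,u\rangle>\theta/4$, whereas $\sum_y\langle X_y,u\rangle^2=1/n$. So there are fewer than $t=16/(n\theta^2)$ such points.

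We may assume $n\ge64k/\delta^2$. Then $2kt\le|T|/2$, and $\rho_t>\theta/4$ on $T$. Lemma 2 gives

$$\frac{\delta^2}{2\theta^2}\Big(\frac\theta4\Big)^{4/3}\le2^{22}kK\Big(\frac{16}{n\theta^2}\Big)^{1/3}.$$

The powers of $\theta$ cancel, so $n$ is bounded in terms of $k$ and $K$. ∎

**Lemma 5 (Nearby near-optimal frames).** *Assume (A). Let $F,F'\in\mathcal N(r)$ with $\|F-F'\|\le r\le1$, and let $R,R'$ attain $\Phi(F),\Phi(F')$. Then, with the maximum taken entrywise,*

$$B(R)\le\tfrac52J^*,\qquad B(R-R')\le40r^2J^*,\qquad Q_{\max(R,R')}(F-F')\le640r^2J^*.$$

*Proof.* The first bound follows from Lemma 1(1). Since $h_e\ge0$, every $k\times k$ matrix $O$ satisfies

$$\Phi(XO)\le\max(1,\|O\|_{\rm op}^2)\,\Phi(X).\tag{8}$$

The midpoint $\bar F=(F+F')/2$ has

$$\bar F^\top\bar F=I-\tfrac14(F-F')^\top(F-F')\succeq(1-r^2/4)I.$$

Normalizing it to a frame and using Eq. (8) gives $\Phi(\bar F)\ge(1-r^2/4)J^*$. With $\bar R=(R+R')/2$, it follows that

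$$\Gamma:=\tfrac12\Psi(F,R)+\tfrac12\Psi(F',R')-\Psi(\bar F,\bar R)\le\tfrac54r^2J^*.$$

Fix an edge, drop its index, and write $x=\nabla_eF$ and $x'=\nabla_eF'$. By symmetry, assume $R\le R'$ on this edge. By Lemma 1(1), the term $h(1/R)$ contributes at least $b(R-R')^2/32$ to $\Gamma$. The quadratic term contributes

$$\frac{\alpha_2RR'}{2(R+R')}\Big|\frac xR-\frac{x'}{R'}\Big|^2\ge\frac{\alpha_2R}4\Big|\frac xR-\frac{x'}{R'}\Big|^2.$$

Summing the first contributions gives $B(R-R')\le32\Gamma$.

Next, write $x-x'=R(x/R-x'/R')+(R-R')x'/R'$. Lemma 1(4) yields

$$\frac{\alpha_2|x-x'|^2}{R'}\le2\alpha_2R\Big|\frac xR-\frac{x'}{R'}\Big|^2+16b(R-R')^2.$$

The right side is at most $512$ times this edge's contribution to $\Gamma$. Summing gives the last bound. ∎

**Part 1 of the theorem.** Apply Eq. (7) with $\max(R,R')$, whose value of $B$ is at most $5J^*$. This gives $E((F-F')/r)\le645J^*\le645(1+\kappa)\mu$. Each column has no larger energy, and has norm at most one.

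**Part 2 of the theorem.** Let $D=D(k,2^{18}(1+\kappa))$, $m=17^{kD}$ and $r_0=m^{-1/2}$. We claim that for $r\le r_0$ there are no frames $F_0,\dots,F_m\in\mathcal N(r)$ that are $r/4$-separated and all within $r$ of $F_0$.

Suppose there were. Let $R^i$ attain $\Phi(F_i)$, and let $R^*=\max_iR^i$ entrywise. Lemma 5 gives

$$B(R^*)\le2B(R^0)+2\sum_{i=1}^mB(R^i-R^0)\le(5+80mr^2)J^*\le85J^*.$$

The matrices $H_i=(F_i-F_0)/r$ satisfy $\|H_i\|\le1$ and $Q_{R^*}(H_i)\le640J^*$. Let $\Pi$ project onto the eigenvectors of $Q_{R^*}$ with eigenvalues at most $2^{18}J^*$. Its rank is at most $D$ by Lemma 4, and

$$\|H_i-\Pi H_i\|^2\le640/2^{18}<1/256.$$

So the $m+1$ matrices $\Pi H_i$ are $1/8$-separated in a unit ball of dimension at most $kD$. Comparing volumes allows at most $17^{kD}=m$ such points. This proves the claim.

Let $n(r)$ be the largest size of an $r/2$-separated subset of $\mathcal N(r)$. Take an $r/4$-separated subset of $\mathcal N(r/2)\subseteq\mathcal N(r)$, and group it around a maximal $r/2$-separated subfamily. By the claim, $n(r/2)\le m\,n(r)$ for $r\le r_0$.

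For $r_0/2\le r\le1$, Lemma 1(3) puts the columns of every frame of $\mathcal N(r)$ in $\mathcal U_{3(1+\kappa)}$. A net of accuracy $r_0/10$ from Theorem 1 then shows that $n(r)\le N^{C'}$ for some $C'=C'(k,\kappa)$. Iterating the recursion gives $n(r)\le(N/r)^C$. ∎

### Proofs of Theorems 3 and 4 and Corollary 1

We first analyze $\mathrm{Local}$. The left side of the matrix constraint in Eq. (3) equals $X^\top X-(X-Y)^\top(X-Y)$. Hence every frame $F$ within $\gamma$ of $Y$ is feasible, and every feasible $X$ has $X^\top X\succeq(1-\gamma^2)I$.

Suppose such an $F$ exists. The output $\hat F$ is a nearest frame to the solution $X$, and $\|X-F\|\le2\gamma$. With Eq. (8), this gives

$$\|\hat F-F\|\le4\gamma,\qquad\Phi(\hat F)\le\Phi(F)/(1-\gamma^2).\tag{9}$$

In the calls that matter below, $F$ is within $\gamma/2$ of $Y$. The feasible set then contains a ball of radius $\Omega(\gamma^2)$, so the ellipsoid method applies.

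**Theorem 3.** Fix an optimal frame $F^*$. We show that after the round with radius $r$, we have $\mathcal Y\subseteq\mathcal N(r)$ and some member of $\mathcal Y$ is within $r$ of $F^*$.

At the start of the round, some $Y\in\mathcal Y$ is such that the columns of $(F^*-Y)/(2r)$ lie in $\mathcal U_K$. In the first round this follows from Lemma 1(3), with $Y=0$. In later rounds it follows from the induction hypothesis and Theorem 2(1).

So some center $Y+2rZ$ is within $r/32$ of $F^*$. By Eq. (9), its output is within $r/4$ of $F^*$ and has value at most $(1+r^2/128)J^*$. Every output has value at least $J^*$, so this one survives step 3. Every survivor has value at most

$$(1+r^2/4)(1+r^2/128)J^*\le(1+r^2)J^*.$$

Step 4 retains a frame within $3r/4$ of $F^*$, which completes the induction.

By Theorem 2(2), $|\mathcal Y|\le(N/r)^C$ in each round. The algorithm stops after $O(1+\log(1/\varepsilon))$ rounds, and Lemma 1(2) supplies the mask. ∎

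**Theorem 4.** Let $\varepsilon<1/2$. We run two procedures and keep the better result.

The first is Algorithm 1 with $\kappa=1/\varepsilon$, stopped at the time bound of Theorem 3. It succeeds if $J_0\le\mu/\varepsilon$.

The second runs $\mathrm{Local}(Y,\sqrt\varepsilon)$ for every $Y$ in the net of Theorem 1 with $K=1$ and accuracy $\sqrt\varepsilon/2$. Suppose $J_0>\mu/\varepsilon$. A frame minimizing $E$ has columns in $\mathcal U_1$, and its value of $\Phi$ is at most $J_0+\mu\le(1+\varepsilon)J^*$. By Eq. (9), some output has value at most $\frac{1+\varepsilon}{1-\varepsilon}J^*$. Rescaling $\varepsilon$ finishes the proof. ∎

**Corollary 1.** If the graph has at least $k$ components, their normalized indicators give energy zero. Otherwise set $V=1$, $G_{\min}=0$, $\alpha_2=1$ and $\alpha_1=\beta^2$. Choose rational affinities with $\beta^2w_e\approx4c_e^3/27$, so that the model's weights match the given ones within a factor $1+\varepsilon$. Below, $E$ and $\mu$ refer to the model's weights.

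By Eq. (4), we can choose $\beta$ and $S_{\max}$ with polynomially many bits so that (A) holds, $\beta N^2\le\varepsilon\mu$, and $J_0\le\varepsilon\mu$. Since $\sqrt{s^2+\beta^2}\le s+\beta$, Eq. (2) gives

$$\frac{b_e}{s^2+\beta^2}+sx^2\ge c_ex^{4/3}-\beta x^2.$$

The frame returned by Algorithm 1 therefore satisfies

$$E(F)\le\Phi(F)+\beta N^2\le(1+\varepsilon)^2\mu+\varepsilon\mu.$$

Rescaling $\varepsilon$ gives the first claim.

For $k=2$, the span of every frame contains a unit vector $f\perp\mathbf 1$ with $E(f)\le E(F)$. Conversely, the frame $[\mathbf 1/\sqrt N,\,f]$ has energy $E(f)$. Thus $C_*=\mu^{-3/4}$. ∎

### Proof of Theorem 5

Let $H$ be a connected unweighted graph on $n$ vertices with three terminals. Let $\lambda$ be the least number of edges whose removal separates the terminals pairwise. Approximating $\lambda$ within some constant greater than one is NP-hard (Dahlhaus et al. 1994; Arora et al. 1998).

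With the stated parameters, $J^*$ is the minimum over frames of $\sum_e\phi_{w_e}(|\nabla_eF|)$, where

$$\phi_w(x)=\min_{0\le s\le S_{\max}}\Big[\frac w{1+s^2}+sx^2\Big].$$

We use three estimates.

- (i) $\phi_w(x)\le w$, with equality if $x^2\ge w/2$. This follows from $s^2/(1+s^2)\le s/2$.
- (ii) $\phi_w(x)\ge\min(w/2,\ w^{1/3}x^{4/3})$. To see this, treat $s\le1$ and $s\ge1$ separately.
- (iii) $\phi_w(x)\le w/S_{\max}^2+2w^{1/3}x^{4/3}$. To see this, truncate the minimizer of $w/s^2+sx^2$ at $S_{\max}$.

**Construction.** Put $\ell=n^6$, $\omega=1/(16n^2\ell^4)$ and $u=\ell^2\omega$. Replace each terminal by a cluster of $\ell^4$ points, and each other vertex by a cluster of $\ell$ points. Designate $\ell$ points in every cluster. The nonzero weights $w_e$ are as follows.

- Pairs inside a cluster have weight $\omega^{-4}$.
- For each edge of $H$, the $\ell^2$ pairs between the designated points of its ends have weight $\omega$.
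- Each nonterminal cluster is tied to an undesignated point of the first terminal cluster by one pair of weight $1$.

All these weights are squares of rationals. Choose $S_{\max}$, with polynomially many bits, so that $\sum_ew_e/S_{\max}^2\le\min(u/n,\mu)$. Then $J_0\le\mu$.

**Upper bound.** An optimal cut gives a partition of the clusters into three parts, each containing one terminal. Take the frame of their normalized indicators. Pairs inside a part have stretch zero, and the others have squared stretch at most $2/\ell^4$. By (i) and (iii),

$$J^*\le\lambda u+4n\ell^{-8/3}+u/n=(\lambda+o(1))u.$$

**Lower bound.** In an optimal frame $F$, every pair costs less than $\ell^{-2}$, by the upper bound. By (ii), the rows of each cluster have diameter at most $\omega$, and each tie has stretch at most $\ell^{-3/2}$.

Choose a row $z_i$ from each terminal cluster. Since $\|F\|^2=3$, we have $|z_i|=O(\ell^{-2})$. Through the ties, every nonterminal row has length $O(\ell^{-3/2})$. Their total squared length is therefore $O(n\ell^{-2})=o(1)$, and

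$$I=F^\top F=\ell^4\sum_{i=1}^3z_iz_i^\top+o(1).$$

The three vectors $\ell^2z_i\in\mathbb R^3$ are thus asymptotically orthonormal. Hence $|z_i-z_j|=(\sqrt2+o(1))\ell^{-2}$ for $i\ne j$.

Delete an edge of $H$ if all its $\ell^2$ pairs have stretch at least $\sqrt\omega$. By (i), each deleted edge costs $u$. A surviving path between two terminals would give

$$|z_i-z_j|\le n(\sqrt\omega+\omega)\le\ell^{-2}/2,$$

which is impossible for large $n$. So the deleted edges separate the terminals, and $J^*\ge\lambda u$.

Together, the two bounds give $J^*/u=\lambda+o(1)$. An approximation of $J^*$ therefore yields one of $\lambda$ with asymptotically the same ratio. ∎
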